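\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hso}{H_{\mathrm{SO}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Biharmonic Distance Governs Noisy Second-Order Consensus with Mismatched, Directed, or Nonlinear Velocity Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider noisy second-order consensus networks that do not decompose into independent modes. When one undirected graph carries both position and velocity feedback, the steady-state variance between two vertices is known to be half their squared biharmonic distance. We allow the velocity graph to be any balanced directed graph that is spectrally comparable to the position graph, and we prove that every pairwise variance stays within explicit factors of the squared biharmonic distance. The factors depend only on the comparison constants and the maximum degree, and the dependence on the degree cannot be removed. For the total variance we prove a sharp trace inequality that needs no comparability. We then treat nonlinear, time-varying velocity couplings with slopes in $[a,b]$. On every family of graphs that loses coherence, their total variance lies asymptotically between those of the linear networks with gains $b$ and $a$. Cycles, tori, ladders, and complete bipartite graphs illustrate the results.
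\end{abstract}

\begin{IEEEkeywords}
Second-order consensus, network coherence, biharmonic distance, non-proportional damping, nonlinear coupling
\end{IEEEkeywords}

\section{Introduction}
In a second-order consensus network, each agent accelerates according to the relative positions and velocities of its neighbors. Such networks model vehicle formations and synchronized clocks. Under persistent noise the agents never agree exactly, and the size of their disagreement depends on the network~\cite{Bamieh}.

Yi, Yang, Zhang, and Patterson~\cite{Yi17,Yi22} identified the relevant graph metric. For the system $\ddot x=-Lx-L\dot x+w$, where $L$ is the Laplacian of an undirected graph, they proved that the steady-state variance of $x_j-x_k$ is
\begin{equation}\label{old}
\Hso(j,k)=\tfrac12 d_B^2(j,k),
\end{equation}
where $d_B$ is the biharmonic distance. Their proof splits the network into scalar oscillators. In general, changing the velocity gain on even one edge destroys this splitting. Nor can one simply compare with a network that has smaller gains: we show that raising some velocity gains from $1$ to $2$ can multiply a pairwise variance by a factor of order $N$, the number of vertices.

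In this paper, we show that biharmonic distance still determines performance when the splitting fails.
\begin{itemize}
\item Theorem~\ref{pair} extends (\ref{old}) to two-sided bounds for every pair of vertices, with a velocity Laplacian that need not be normal or commute with $L$. It contains (\ref{old}) as a special case. Corollary~\ref{mass} also allows unequal masses and correlated disturbances.
\item Theorem~\ref{total} bounds the total variance for an arbitrary connected balanced velocity graph and determines the cases of equality.
\item Theorem~\ref{nonlin} covers nonlinear and time-varying velocity couplings. It bounds the total variance, and pairwise variances averaged at each diffusion scale, with optimal leading constants.
\end{itemize}

\subsubsection*{Related work}
Bamieh et al.~\cite{Bamieh} allow different position and velocity feedback on tori, where both are diagonalized by the Fourier transform. Siami and Motee~\cite{Siami14} compute quadratic performance measures on undirected graphs with proportional Laplacians. Oral, Mallada, and Gayme~\cite{Oral} give formulas for directed graphs, with one Laplacian in both feedback terms, and compare directed with symmetrized networks when this Laplacian is normal. All of these analyses use a decomposition shared by the two feedback matrices.

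For general symmetric damping, Pearson and Johnson~\cite{Pearson} proved equipartition of kinetic and potential energy, and bounded the total energy through the norms of the damping matrix and its inverse. Wang et al.~\cite{Wang} bound variances in power networks through the extreme ratios of disturbance to damping. Under relative velocity feedback, upper and lower estimates of this type differ by the condition number of a Laplacian, which can be of order $N^2$ at bounded degree; see (\ref{crude}). Our bounds remove this factor. We use the same classical energy and equipartition identities, but apply them to time integrals of the impulse response.

Bounds on the $\mathcal H_2$ norm through the symmetric part of the state matrix~\cite{Siami17} are a first-order counterpart of Theorem~\ref{total}. They need that part to be definite, which fails here. For nonlinear first-order gradient networks, the stationary law is a Gibbs measure, and the Brascamp--Lieb inequality~\cite{BL} bounds its variances. No such formula is available for our nonlinear system. We start instead from the standard Clark--Ocone representation~\cite{Nualart}. The main new step there is a bound on the energy that can accumulate in the slowest modes.

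Section~\ref{pre} describes the model, and Section~\ref{bih} recalls the distances. Sections~\ref{lin} and~\ref{non} treat linear and nonlinear velocity coupling. Section~\ref{ex} contains examples, and Section~\ref{con} concludes.

\section{Preliminaries}\label{pre}
\subsection{Concepts and Notation}
The \emph{position graph} $\G$ is a connected undirected graph on $N\ge2$ vertices with positive edge weights. Its Laplacian $L$ has nonzero eigenvalues $\lambda_1\le\dots\le\lambda_{N-1}$ and corresponding real orthonormal eigenvectors $u_i$. These span $\X=\mathbf 1^\perp$. Inverses, square roots, and traces of Laplacians are taken on $\X$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm in time, $\preceq$ for the semidefinite order, and $e_j$ for the coordinate vectors. Throughout, $0<a\le b$.

\subsection{System Dynamics}
We study
\begin{equation}\label{sys}
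\dot x=v,\qquad \dot v=-Lx-F(t,v)+w,
\end{equation}
where $w$ is standard Gaussian white noise and the initial state is deterministic. We consider two kinds of velocity coupling.

A \emph{linear coupling} is $F(t,v)=Cv$, where
\[
(Cv)_j=\sum_k c_{jk}(v_j-v_k),\qquad c_{jk}\ge0 .
\]
The directed \emph{velocity graph} with weights $c_{jk}$ is assumed connected and balanced, meaning that $\sum_kc_{jk}=\sum_kc_{kj}$ for each $j$. Undirected graphs are included. Put
\[
S=\tfrac12(C+C^\top),\qquad \Delta=\max_j\sum_kc_{jk}.
\]
Balance gives $v^\top Sv=\frac12\sum_{j,k}c_{jk}(v_j-v_k)^2$, so $S$ is positive definite on $\X$.

A \emph{nonlinear coupling} is
\[
F_j(t,v)=\sum_k\phi_{jk}(t,v_j-v_k),
\]
where $\phi_{jk}=\phi_{kj}$ is measurable in $t$, and is odd and continuously differentiable in its second argument. The Jacobian $\partial_vF$ is symmetric, and we assume
\begin{equation}\label{slope}
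aL\preceq\partial_vF(t,v)\preceq bL\quad\text{for all }t,v.
\end{equation}
For example, (\ref{slope}) holds if the coupling uses the edges of $\G$ and each slope is between $a$ and $b$ times the edge weight.

In both cases $F$ takes values in $\X$ and is unchanged when a multiple of $\mathbf 1$ is added to $v$. The projections of $x$ and $v$ onto $\X$ therefore satisfy (\ref{sys}) with standard white noise on $\X$. From now on, $x$ and $v$ denote these deviations from the average.

We need the following standard energy balance.
\begin{lemma}\label{energy}
Let $J(t)$ be a bounded measurable family of operators on $\X$ with $J+J^\top\succeq2\mu I$, where $\mu>0$. Solutions of
\begin{equation}\label{hom}
\ddot z+J(t)\dot z+Lz=0
\end{equation}
decay exponentially, with constants that depend only on $L$, $\mu$, and the bound on $J$. Moreover,
\begin{equation}\label{diss}
\int_s^\infty\dot z^\top J\dot z\,dt=\tfrac12\big(|\dot z(s)|^2+z(s)^\top Lz(s)\big).
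\end{equation}
\end{lemma}
\begin{IEEEproof}
The energy $E=\frac12(|\dot z|^2+z^\top Lz)$ satisfies $\dot E=-\dot z^\top J\dot z$. Also,
\begin{equation}\label{vir}
\frac{d}{dt}z^\top\dot z=|\dot z|^2-z^\top Lz-z^\top J\dot z .
\end{equation}
The right side is at most $K|\dot z|^2-\frac12z^\top Lz$ for some constant $K$. For small $\eta>0$, the function $E+\eta z^\top\dot z$ thus lies between $E/2$ and $2E$ and has derivative at most $-\eta E$. This proves the decay. Integrating $\dot E$ gives (\ref{diss}).
\end{IEEEproof}

\subsection{Performance Measures}
We use the three measures of~\cite{Yi17}.
\begin{definition}
For a linear coupling and $e\in\X$, let
\[
H(e)=\lim_{t\to\infty}\Ex\big[(e^\top x(t))^2\big].
\]
The \emph{pairwise variance} is $\Hso(j,k)=H(e_j-e_k)$. The \emph{vertex variance} is $\Hso(j)=H(e_j-\mathbf 1/N)$. The \emph{total variance} is $\Hso(\G)=\sum_j\Hso(j)=\sum_iH(u_i)$.
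\end{definition}
A time-varying system need not have a steady state, so we average over time.
\begin{definition}
For a nonlinear coupling and weights $g_i\ge0$, let $\underline H_g$ and $\overline H_g$ be the lower and upper limits, as $T\to\infty$, of
\[
\frac1T\int_0^T\sum_{i=1}^{N-1}g_i\,\Ex\big[(u_i^\top x(t))^2\big]\,dt .
\]
\end{definition}
The choice $g\equiv1$ gives the total variance.

\section{Biharmonic Distance}\label{bih}
\begin{definition}
With $e=e_j-e_k$, the \emph{biharmonic distance}~\cite{Lipman} and the \emph{resistance distance} in $\G$ are
\[
d_B(j,k)=|L^{-1}e|,\qquad d_R(j,k)=e^\top L^{-1}e .
\]
\end{definition}
Both refer to the position graph. Expanding $e$ in eigenvectors shows that $d_R\le\lambda_{N-1}d_B^2$. Following~\cite{Yi17}, put $D_B^2(j)=\sum_kd_B^2(j,k)$ and $D_B^2(\G)=\sum_{j<k}d_B^2(j,k)$. As shown there,
\begin{align}
D_B^2(\G)&=N\tr L^{-2},\nonumber\\
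|L^{-1}(e_j-\mathbf 1/N)|^2&=\frac{D_B^2(j)}{N}-\frac{D_B^2(\G)}{N^2}=:h_j .\label{hj}
\end{align}

\section{Biharmonic Distance in Networks with Distinct Position and Velocity Graphs}\label{lin}
In this section the coupling is linear. Let $Y(t)$ be the impulse response from $w$ to $x$. Its Laplace transform is $(s^2I+sC+L)^{-1}$, so replacing $C$ by $C^\top$ replaces $Y$ by $Y^\top$. By the It\^o isometry, $H(e)=\int_0^\infty|y|^2dt$, where $y=Y^\top e$ solves
\begin{equation}\label{adj}
\ddot y+C^\top\dot y+Ly=0,\qquad y(0)=0,\quad\dot y(0)=e .
\end{equation}

\subsection{Pairwise Variance}
\begin{theorem}\label{pair}
Suppose that $aL\preceq S\preceq bL$, and put $\kappa=2b\Delta$. For any two vertices $j,k$, with $d_B=d_B(j,k)$ and $d_R=d_R(j,k)$,
\begin{equation}\label{mult}
\frac{d_B^2}{2b(2+\kappa)}\le\Hso(j,k)\le\frac{(1+\kappa)(2+\kappa)}{2a}\,d_B^2 .
\end{equation}
If the velocity graph is undirected, then also
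\begin{equation}\label{add}
\frac{d_B^2}{2b}-\frac{b-a}{2}d_R\le\Hso(j,k)\le\frac{d_B^2}{2a}+\frac{b(b-a)}{2a}d_R .
\end{equation}
The same bounds hold for $H(e)$ for every $e\in\X$, with $|L^{-1}e|^2$ in place of $d_B^2$ and $e^\top L^{-1}e$ in place of $d_R$.
\end{theorem}
\begin{IEEEproof}
Fix $e\ne0$, and write $H=H(e)$ and $p=L^{-1}e$. The idea is to integrate the impulse response twice. Let $\zeta$ solve the differential equation in (\ref{adj}) with
\[
\zeta(0)=L^{-1}C^\top p,\qquad\dot\zeta(0)=-p .
\]
The equation gives $\ddot\zeta(0)=0$ and $\zeta^{(3)}(0)=e$, so $\ddot\zeta=y$. Put $z=\dot\zeta$. Then $z$ solves the same equation, and
\begin{equation}\label{zdef}
\dot z=y,\qquad z(0)=-p,\qquad\dot z(0)=0 .
\end{equation}
Applying (\ref{diss}) to $\zeta$ yields
\begin{equation}\label{P}
P:=\int_0^\infty z^\top Sz\,dt=\tfrac12|p|^2+\tfrac12|L^{-1/2}C^\top p|^2 .
\end{equation}
Let $U=\int_0^\infty z^\top Lz\,dt$. By hypothesis,
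\begin{equation}\label{U}
P/b\le U\le P/a .
\end{equation}
We now integrate (\ref{vir}) for $z$. The boundary terms vanish, and so
\begin{equation}\label{HU}
H=U+\int_0^\infty(Cz)^\top\dot z\,dt .
\end{equation}

Suppose first that $C$ is symmetric. The last integral is then $-\frac12p^\top Cp$. Put $B=L^{-1/2}CL^{-1/2}$ and $f=L^{-1/2}e$, so that $L^{-1/2}Cp=Bf$ and $p^\top Cp=f^\top Bf$. From (\ref{P})--(\ref{HU}),
\begin{align*}
H&\le\frac{|p|^2}{2a}+\frac12f^\top\Big(\frac{B^2}{a}-B\Big)f,\\
H&\ge\frac{|p|^2}{2b}+\frac12f^\top\Big(\frac{B^2}{b}-B\Big)f .
\end{align*}
The spectrum of $B$ lies in $[a,b]$. On this interval, $t^2/a-t\le b(b-a)/a$ and $t^2/b-t\ge-(b-a)$. Since $|f|^2=e^\top L^{-1}e$, we obtain (\ref{add}).

For general $C$, the Cauchy--Schwarz inequality at each vertex gives
\begin{equation}\label{Cv}
|Cv|^2\le\Delta\sum_{j,k}c_{jk}(v_j-v_k)^2\le\kappa\,v^\top Lv .
\end{equation}
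Thus $CL^{-1/2}$ and its transpose have norm at most $\sqrt\kappa$, and (\ref{P}) implies
\[
\tfrac12|p|^2\le P\le\tfrac12(1+\kappa)|p|^2 .
\]
By (\ref{HU}) and (\ref{Cv}), $(H-U)^2\le\kappa UH$. Hence $H/U+U/H\le2+\kappa$, and therefore
\[
U/(2+\kappa)\le H\le(2+\kappa)U .
\]
The last two displays and (\ref{U}) prove (\ref{mult}).
\end{IEEEproof}

For $a=b=1$, (\ref{add}) is the identity (\ref{old}). The coefficients $1/(2a)$ and $1/(2b)$ are attained by $C=aL$ and $C=bL$. Proposition~\ref{bip} shows that the upper bound needs a term of order $d_R$.

The agents need not be identical.
\begin{corollary}\label{mass}
Under the hypothesis of Theorem~\ref{pair}, consider $M\ddot x+C\dot x+Lx=w$ on $\mathbb R^N$. Let $M$ be diagonal with entries in $[m_-,m_+]$, where $m_->0$, and let the noise intensity $W$ satisfy $\sigma_-I\preceq W\preceq\sigma_+I$, where $\sigma_-\ge0$. Then (\ref{mult}) holds with $\kappa=2b\Delta/m_-$, after multiplying its lower bound by $\sigma_-m_-/m_+$ and its upper bound by $\sigma_+m_+/m_-$.
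\end{corollary}
\begin{IEEEproof}
Use the variable $M^{1/2}x$, projected onto $(M^{1/2}\mathbf 1)^\perp$. This replaces $L$, $C$, and $e$ by
\[
\tilde L=M^{-1/2}LM^{-1/2},\qquad\tilde C=M^{-1/2}CM^{-1/2},
\]
and $\tilde e=M^{-1/2}e$. The constants $a,b$ are unchanged, and $|\tilde Cv|^2\le(2b\Delta/m_-)v^\top\tilde Lv$. The proof of (\ref{mult}) therefore bounds $\int|\tilde y|^2dt$ in terms of $|\tilde L^{-1}\tilde e|^2$, where $\tilde y$ solves the transformed version of (\ref{adj}). Now
\[
|\tilde L^{-1}\tilde e|^2=\min_{t\in\mathbb R}|M^{1/2}(p-t\mathbf 1)|^2\in[m_-|p|^2,\,m_+|p|^2].
\]
The variance is $\int\tilde y^\top M^{-1/2}WM^{-1/2}\tilde y\,dt$, and the matrix in this integral has its spectrum in $[\sigma_-/m_+,\sigma_+/m_-]$.
\end{IEEEproof}

\subsection{Vertex Variance}
Taking $e=e_j-\mathbf 1/N$ in Theorem~\ref{pair} gives the following bound in terms of the biharmonic indices in (\ref{hj}).
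\begin{corollary}
Under the hypothesis of Theorem~\ref{pair},
\[
\frac{h_j}{2b(2+\kappa)}\le\Hso(j)\le\frac{(1+\kappa)(2+\kappa)}{2a}\,h_j .
\]
\end{corollary}

\subsection{Total Variance}
For the total variance we need no relation between the two graphs, and the degree plays no role.
\begin{theorem}\label{total}
For every connected balanced velocity graph,
\begin{equation}\label{trace}
\Hso(\G)\le\tfrac12\tr(L^{-1}S^{-1}).
\end{equation}
Equality holds if and only if $C$ is normal and $S$ commutes with $L$. If the velocity graph is undirected, then also
\begin{equation}\label{pinch}
\Hso(\G)\ge\sum_{i=1}^{N-1}\frac1{2\lambda_i\,u_i^\top Cu_i}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Applying (\ref{diss}) to the function $z$ in (\ref{zdef}) gives
\begin{equation}\label{sum}
\int_0^\infty y^\top Sy\,dt=\tfrac12e^\top L^{-1}e .
\end{equation}
This holds for every $e$, and also with $C^\top$ in place of $C$. Hence
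\[
\int_0^\infty YSY^\top dt=\int_0^\infty Y^\top SY\,dt=\tfrac12L^{-1}.
\]
Multiply both identities by $S^{-1}$, take traces, and add. In an orthonormal eigenbasis of $S$, with eigenvalues $\mu_i$, the result is
\begin{align*}
\tr(L^{-1}S^{-1})&=\sum_{i,l}\Big(\frac{\mu_i}{\mu_l}+\frac{\mu_l}{\mu_i}\Big)\int_0^\infty Y_{il}^2\,dt\\
&\ge2\sum_{i,l}\int_0^\infty Y_{il}^2\,dt=2\Hso(\G).
\end{align*}
Equality holds exactly when $Y_{il}\equiv0$ whenever $\mu_i\ne\mu_l$, that is, when $S$ commutes with every $Y(t)$. By the Laplace transform, this means that $S$ commutes with $C$ and $L$. Finally, $SC=CS$ is equivalent to $C^\top C=CC^\top$.

Now let $C$ be symmetric. Take $e=u_i$ and $r=u_i^\top z$. Then $\ddot r+\lambda_ir=-u_i^\top Cy$, with $r(0)=-1/\lambda_i$ and $\dot r(0)=0$. Multiply by $\dot r$ and integrate. Using $(u_i^\top Cy)^2\le(u_i^\top Cu_i)(y^\top Cy)$ and (\ref{sum}), we get
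\[
\frac1{2\lambda_i}=\int_0^\infty\dot r\,u_i^\top Cy\,dt\le\|\dot r\|_2\Big(\frac{u_i^\top Cu_i}{2\lambda_i}\Big)^{1/2}.
\]
Since $H(u_i)\ge\|\dot r\|_2^2$, summing over $i$ proves (\ref{pinch}).
\end{IEEEproof}

In particular, every undirected velocity graph with $aL\preceq C\preceq bL$ satisfies the sharp bounds
\begin{equation}\label{sand}
\frac{D_B^2(\G)}{2bN}\le\Hso(\G)\le\frac{D_B^2(\G)}{2aN}.
\end{equation}
The upper bound holds for every balanced velocity graph with $S\succeq aL$.

\section{Biharmonic Distance in Networks with Nonlinear Velocity Coupling}\label{non}
The next theorem shows that (\ref{sand}) survives nonlinearity and arbitrarily fast time variation, up to an explicit correction.
\begin{theorem}\label{nonlin}
Let a nonlinear coupling satisfy (\ref{slope}). Let the weights $g_i\in[0,1]$ be not all zero, with $g_i/\lambda_i^2$ nonincreasing in $i$. Put
\[
Z_g=\sum_{i=1}^{N-1}\frac{g_i}{\lambda_i^2},\qquad
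\theta=(\sqrt b-\sqrt a)\Big(\frac{\tr L^{-1}}{Z_g}\Big)^{1/2}.
\]
Then
\begin{equation}\label{nl}
\frac{Z_g}{2b(1+\sqrt b\,\theta)^2}\le\underline H_g\le\overline H_g\le\frac{Z_g}{2a}(1+\sqrt a\,\theta).
\end{equation}
\end{theorem}
The proof is in the Appendix.

\begin{corollary}\label{asym}
Fix $a$ and $b$, and take any sequence of position graphs with $\tr L^{-2}/N\to\infty$. Uniformly over couplings that satisfy (\ref{slope}), the total variance obeys
\[
(1-o(1))\frac{D_B^2(\G)}{2bN}\le\underline H_1\le\overline H_1\le(1+o(1))\frac{D_B^2(\G)}{2aN}.
\]
\end{corollary}
\begin{IEEEproof}
Take $g\equiv1$. Since $(\tr L^{-1})^2\le N\tr L^{-2}$, we have $\theta\le(\sqrt b-\sqrt a)(N/\tr L^{-2})^{1/4}\to0$.
\end{IEEEproof}
The hypothesis says that the variance per vertex of the network with $C=L$ diverges. Both constants are attained by linear couplings.

Theorem~\ref{nonlin} also controls local disagreement. For $\tau>0$, let $\pi_{jk}=(e^{-\tau L})_{jk}$ be the transition probabilities of the continuous-time random walk on $\G$. The weights $g_i=1-e^{-\tau\lambda_i}$ satisfy the hypotheses, and
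\begin{align*}
\sum_ig_i(u_i^\top x)^2&=\tfrac12\sum_{j,k}\pi_{jk}(x_j-x_k)^2,\\
Z_g&=\tfrac12\sum_{j,k}\pi_{jk}\,d_B^2(j,k).
\end{align*}
If $\tau\ge1/\lambda_{N-1}$, then $g_i\ge\lambda_i/(2\lambda_{N-1})$, so $\theta\le(\sqrt b-\sqrt a)\sqrt{2\lambda_{N-1}}$. At bounded weighted degree, the $\pi$-averages of the pairwise variances and of $d_B^2$ are therefore comparable, uniformly in $N$ and in all such $\tau$.

\section{Analytical Examples}\label{ex}
In this section the position graphs have unit weights, and $a$ and $b$ are fixed.

\subsection{Cycle and Torus}
For two vertices $l$ steps apart on a cycle, put $q=l(N-l)$. Then $d_R=q/N$, and the formula in~\cite{Yi17} reads $d_B^2=q(q+2)/(12N)$. Hence $d_R/d_B^2\le12/(N+1)$. For any undirected velocity weights in $[a,b]$ on the edges of the cycle, (\ref{add}) gives
\[
\frac1{2b}-O(N^{-1})\le\frac{\Hso(j,k)}{d_B^2(j,k)}\le\frac1{2a}+O(N^{-1})
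\]
for all distinct $j,k$.

On the $d$-dimensional torus with equal side lengths and $N$ vertices, $\tr L^{-2}/N$ has order $N^3$, $N$, $N^{1/3}$, $\log N$, and $1$ for $d=1,2,3,4$, and $d\ge5$, respectively~\cite{Bamieh}. For $g\equiv1$ we have $\theta\le(\sqrt b-\sqrt a)\sqrt{4d}$. By Theorem~\ref{nonlin}, these are the exact orders of the variance per vertex for every coupling that satisfies (\ref{slope}). The coupling need not be linear, time-invariant, or spatially invariant.

\subsection{Ladder}
Comparing $S$ with multiples of the identity in (\ref{sum}) gives the classical type of estimate,
\begin{equation}\label{crude}
\frac{d_R(j,k)}{2\lambda_{\max}(S)}\le\Hso(j,k)\le\frac{d_R(j,k)}{2\lambda_{\min}(S)},
\end{equation}
where the eigenvalues are those on $\X$. Let $\G$ be the Cartesian product of a path and an edge, and let $\{j,k\}$ be a rung. The vector $e_j-e_k$ changes sign when the two rails are exchanged. On such vectors $L$ has its spectrum in $[2,6]$, so $d_B^2$ and $d_R$ are both of order $1$. For undirected velocity weights in $[a,b]$ on the edges of $\G$, the upper bound in (\ref{crude}) has order $N^2$. Theorem~\ref{pair} shows that $\Hso(j,k)=\Theta(1)$.

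\subsection{Complete Bipartite Graph}
\begin{proposition}\label{bip}
Let $a<b$, let $n$ be even, and let $j,k$ form the two-vertex side of $K_{2,n}$. Then $d_B^2(j,k)=2/n^2$ and $d_R(j,k)=2/n$. There are undirected velocity weights in $\{a,b\}$ on the same edges for which $\Hso(j,k)=\Theta(1/n)$.
\end{proposition}
\begin{IEEEproof}
Split the other vertices into equal sets $A_1$ and $A_2$. Give weight $b$ to the edges between $j$ and $A_1$ and between $k$ and $A_2$, and weight $a$ to the rest. Put $m=(a+b)/2$ and $\delta=(b-a)/2$. The orthonormal vectors $(e_j-e_k)/\sqrt2$ and $(\mathbf 1_{A_1}-\mathbf 1_{A_2})/\sqrt n$ span a subspace invariant under $L$ and $C$, on which
\[
L=\begin{bmatrix}n&0\\0&2\end{bmatrix},\qquad
C=\begin{bmatrix}mn&-\delta\sqrt{2n}\\-\delta\sqrt{2n}&2m\end{bmatrix}.
\]
This gives the two distances. Let $G_n(s)$ be the off-diagonal entry of $(s^2I+sC+L)^{-1}$ on this subspace. As $n\to\infty$,
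\[
\sqrt n\,G_n(s)\to\frac{\sqrt2\,\delta s}{(ms+1)(s^2+2ms+2)-2\delta^2s^2}
\]
away from the poles of the limit. By Parseval's identity, $\Hso(j,k)\ge\frac1\pi\int_{\mathbb R}|G_n(\mathrm i\omega)|^2d\omega$. Fatou's lemma then gives $\liminf n\Hso(j,k)>0$. The matching upper bound is (\ref{add}).
\end{IEEEproof}
For undirected velocity graphs, (\ref{add}) bounds $\Hso(j,k)/d_B^2(j,k)$ by an affine function of the maximum degree of $\G$. Proposition~\ref{bip} shows that this order is optimal. With $a=1$ and $b=2$, it also shows that strengthening velocity links can multiply a pairwise variance by a factor of order $N$, although by (\ref{sand}) it cannot raise the total variance above its value for $C=L$.

\section{Conclusion}\label{con}
The connection between biharmonic distance and second-order consensus does not depend on a modal decomposition. At bounded degree, it holds pair by pair for spectrally comparable balanced velocity graphs and unequal agents. For nonlinear, time-varying velocity coupling, it holds for the total variance and for pairwise variances averaged at each diffusion scale. We have not proved the corresponding bound for an individual pair in the nonlinear case, and all of our results assume a linear, constant, undirected position coupling. These restrictions are natural subjects for further work.

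\appendix[Proof of Theorem~\ref{nonlin}]
Put $\varepsilon=\sqrt b-\sqrt a$ and $\gamma=\sqrt{ab}$. For $t\in[a,b]$,
\[
(t-\gamma)^2-\varepsilon^2t=(t-a)(t-b)\le0 .
\]
Let $J$ be symmetric with $aL\preceq J\preceq bL$. Applying the last inequality to $L^{-1/2}JL^{-1/2}$ shows that, for all $p,q\in\X$,
\begin{equation}\label{dev}
|p^\top(J-\gamma L)q|\le\varepsilon\,|L^{1/2}p|\,(q^\top Jq)^{1/2}.
\end{equation}

\emph{Step 1: Reduction to the linearized system.}
The difference of two solutions of (\ref{sys}) with the same noise solves (\ref{hom}), with $J(t)$ an average of Jacobians of $F$. By Lemma~\ref{energy}, this difference decays at a deterministic exponential rate. We may therefore start from $x(0)=v(0)=0$. Since $F$ is odd, $\Ex x(t)=0$.

From now on let $J(t)=\partial_vF(t,v(t))$. For $t\ge s$, let $X(t,s)$ be the random matrix solution of (\ref{hom}) with $X(s,s)=0$ and $V(s,s)=I$, where $V=\partial_tX$. Matrix entries refer to the basis $(u_i)$.

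We use the following form of the Clark--Ocone formula~\cite[Prop.~1.3.14 and Thm.~2.2.1]{Nualart}. Let $\mathcal W$ be a Brownian motion with filtration $(\mathcal F_s)$, and let $d\chi=\Phi(t,\chi)dt+\Gamma d\mathcal W$ with $\Gamma$ constant and $\chi(0)$ deterministic. Suppose that $\Phi$ is measurable, that $\Phi(t,0)=0$, and that $\Phi$ is $C^1$ in $\chi$ with uniformly bounded derivative. Then
\[
\chi(t)-\Ex\chi(t)=\int_0^t\Ex[\Psi(t,s)\Gamma\mid\mathcal F_s]\,d\mathcal W(s),
\]
where $\Psi$ is the transition matrix of the linearization along $\chi$. We take $\chi=(L^{1/2}x,v)$. The It\^o isometry and Jensen's inequality give
\begin{equation}\label{CO}
\int_0^t(\Ex X_{ii})^2ds\le\Ex\big[(u_i^\top x(t))^2\big]\le\sum_l\Ex\int_0^tX_{il}^2\,ds .
\end{equation}

\emph{Step 2: Forward and backward energy bounds.}
For a horizon $T$, write
\[
\langle f\rangle=\frac1T\,\Ex\iint_{0\le s\le t\le T}f(t,s)\,ds\,dt .
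\]
Put $\alpha_{il}=\langle X_{il}^2\rangle$, $\beta_{il}=\langle V_{il}^2\rangle$, and $\xi_l=X(t,s)u_l$. Dots denote derivatives in $t$. Applying (\ref{diss}) to $\xi_l$ for each fixed $s$ gives
\begin{equation}\label{col}
a\sum_i\lambda_i\beta_{il}\le\langle\dot\xi_l^\top J\dot\xi_l\rangle\le\tfrac12 .
\end{equation}

The generator of $\Psi$ is
\[
A(t)=\begin{bmatrix}0&L^{1/2}\\-L^{1/2}&-J(t)\end{bmatrix}.
\]
Fix $t$ and a noise path, and let $\psi(s)=\Psi(t,s)^\top\psi_0$, with second block $\psi_2$. Then $d\psi/ds=-A(s)^\top\psi$, so $d|\psi|^2/ds=2\psi_2^\top J(s)\psi_2$. Hence
\[
a\int_0^t\psi_2^\top L\psi_2\,ds\le\tfrac12|\psi_0|^2 .
\]
The choices $\psi_0=(L^{-1/2}u_i,0)$ and $\psi_0=(0,u_i)$ give $\psi_2=X^\top u_i$ and $\psi_2=V^\top u_i$, respectively. Averaging over $t$ and the noise, we obtain
\begin{equation}\label{row}
\sum_l\lambda_l\alpha_{il}\le\frac1{2a\lambda_i},\qquad\sum_l\lambda_l\beta_{il}\le\frac1{2a}.
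\end{equation}

\emph{Step 3: Energy in the slowest modes.}
Fix $1\le m\le N-1$. For every $l$,
\[
1\le\lambda_l/\lambda_m+\max\{0,\,1-\lambda_l/\lambda_m\}.
\]
Multiply by $\lambda_i\beta_{il}$, and sum over $i\le m$ and all $l$. Using (\ref{row}) for the first term and (\ref{col}) for the second,
\[
\sum_{i\le m}\lambda_i\sum_l\beta_{il}\le\frac1{2a}\sum_{i\le m}\frac{\lambda_i}{\lambda_m}+\frac1{2a}\sum_{l\le m}\Big(1-\frac{\lambda_l}{\lambda_m}\Big)=\frac m{2a}.
\]
The sequence $g_i/\lambda_i^2$ is nonnegative and nonincreasing, so summation by parts gives
\begin{equation}\label{maj}
\sum_{i,l}\frac{g_i}{\lambda_i}\beta_{il}\le\frac{Z_g}{2a}.
\end{equation}

\emph{Step 4: The upper bound.}
Let $Q=\sum_i(g_i/\lambda_i)u_iu_i^\top$. For $\xi=\xi_l$,
\begin{multline*}
\frac d{dt}\Big(\xi^\top Q\dot\xi+\frac\gamma2\xi^\top QL\xi\Big)\\
=\dot\xi^\top Q\dot\xi-\xi^\top QL\xi-\xi^\top Q(J-\gamma L)\dot\xi .
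\end{multline*}
The differentiated expression vanishes at $t=s$. At $t=T$ it is exponentially small in $T-s$, uniformly in the noise. Averaging and summing over $l$ therefore gives
\begin{equation}\label{bal}
\sum_{i,l}g_i\alpha_{il}=\sum_{i,l}\frac{g_i}{\lambda_i}\beta_{il}-R+O(1/T),
\end{equation}
where $R=\sum_l\langle\xi_l^\top Q(J-\gamma L)\dot\xi_l\rangle$. We apply (\ref{dev}) and the Cauchy--Schwarz inequality with weights $\lambda_l$, and then (\ref{row}), (\ref{col}), and $g_i^2\le g_i$:
\begin{align*}
R^2&\le\varepsilon^2\Big(\sum_{i,l}\frac{g_i^2}{\lambda_i}\lambda_l\alpha_{il}\Big)\Big(\sum_l\frac{\langle\dot\xi_l^\top J\dot\xi_l\rangle}{\lambda_l}\Big)\\
&\le\varepsilon^2\,\frac{Z_g}{2a}\cdot\frac{\tr L^{-1}}2=\frac{\theta^2Z_g^2}{4a}.
\end{align*}
Substitute this and (\ref{maj}) into (\ref{bal}), and let $T\to\infty$. By (\ref{CO}), we obtain the upper bound in (\ref{nl}).

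\emph{Step 5: The lower bound.}
Fix $i$ and $s$. Write $\lambda=\lambda_i$, $r(t)=\Ex X_{ii}(t,s)$, and $f(t)=\Ex[u_i^\top J\dot\xi_i]$. Then
\[
\ddot r+\lambda r=-f,\qquad r(s)=0,\quad\dot r(s)=1,
\]
and $r$, $\dot r$, and $f$ decay exponentially. In what follows, norms and integrals are over $[s,\infty)$. We have $(u_i^\top J\dot\xi_i)^2\le b\lambda\,\dot\xi_i^\top J\dot\xi_i$. This inequality and (\ref{dev}), combined with Jensen's inequality and (\ref{diss}), give
\[
\|f\|_2^2\le b\lambda/2,\qquad\|f-\gamma\lambda\dot r\|_2^2\le\varepsilon^2\lambda/2 .
\]
Multiplying the equation for $r$ by $\dot r$ gives $\int f\dot r=\frac12$, so $\|\dot r\|_2^2\ge1/(2b\lambda)$. Multiplying it by $r$ and using $\int r\dot r=0$ gives
\begin{align*}
\|\dot r\|_2^2&=\lambda\|r\|_2^2+\int(f-\gamma\lambda\dot r)r\\
&\le\lambda\|r\|_2^2+\varepsilon\sqrt{\lambda/2}\,\|r\|_2 .
\end{align*}
Thus $\rho=\sqrt{2b}\,\lambda\|r\|_2$ satisfies $\rho^2+\varepsilon\sqrt{b\lambda}\,\rho\ge1$. If $\rho<1$, this implies $\rho(1+\varepsilon\sqrt{b\lambda})\ge1$, and the latter inequality is trivial if $\rho\ge1$. Therefore
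\[
\|r\|_2^2\ge\frac{\varphi(\lambda)}{2b\lambda^2},\qquad\varphi(\lambda)=(1+\varepsilon\sqrt{b\lambda})^{-2}.
\]
This holds for every $s$. By the uniform exponential decay, truncating the integral at $T$ changes its average over $s\in[0,T]$ by $O(1/T)$. The lower bound in (\ref{CO}) now yields
\[
\underline H_g\ge\frac1{2b}\sum_i\frac{g_i}{\lambda_i^2}\varphi(\lambda_i).
\]
The function $\varphi$ is convex and nonincreasing. Under the probability weights $g_i/(\lambda_i^2Z_g)$, the mean of $\lambda_i$ is at most $\tr L^{-1}/Z_g$. By Jensen's inequality,
\[
\underline H_g\ge\frac{Z_g}{2b}\,\varphi\Big(\frac{\tr L^{-1}}{Z_g}\Big)=\frac{Z_g}{2b(1+\sqrt b\,\theta)^2}.
\]
This completes the proof.\hfill$\blacksquare$

\end{document}
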